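# Gradient-based filtering with non-Lipschitz scores: Impossibility and the collapse of maximum likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a better learning rate rescue an explicit gradient filter whose score is not Lipschitz? We show that in standard designs it cannot. Under an overshooting condition, no explicit score-driven filter has a smaller long-run loss than the best constant prediction, however its learning-rate matrix is computed from past data. The condition holds for the log score in the Poisson model with a Gaussian autoregressive state, in every dimension and at every positive state volatility. For scalar log-concave location and exponential families, we find the exact boundary between success and failure under squared error. Implicit filters succeed on both sides of it. We then derive the limit behavior of maximum likelihood for the explicit Poisson filter. With $T$ observations, the estimated learning rate vanishes like $\log T$ divided by the largest count, and the estimated persistence tends to its largest permitted value. The mean squared error of the fitted path is at least $T^{1-o(1)}$. Over a further $\kappa T$ observations, the average log score diverges with limiting probability $\kappa/(\kappa+e^2)$, and otherwise matches that of a constant. The implicit filter, fitted in the same way, has none of these defects.

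**Keywords:** Explicit and implicit updates; Extreme values; Learning rate; Maximum likelihood; Misspecification; Score-driven filter.

## 1 Introduction

Counts, durations, volatilities and correlations are commonly modeled with a parameter that drifts over time. Score-driven (SD) filters track such a parameter by taking one gradient step on the log observation density per period (Creal et al., 2013; Harvey, 2013). They are seldom believed to generate the data. Their use rests on the expectation that, once tuned by maximum likelihood (ML), they approximate the unknown dynamics well. The simulations of Koopman et al. (2016) support this expectation for nine state-space models.

Donker van Heel et al. (2025), henceforth DLOD, give error bounds for misspecified SD filters. For the usual explicit filter their bounds need a Lipschitz score, whereas for the implicit filter they do not. Seven of the nine benchmark models violate the Lipschitz condition. In DLOD's simulations, the explicit filter breaks down in these seven once the state is volatile enough, and they suggest that the condition is close to necessary. This leaves three questions. Is the explicit filter safe at low volatility, or with a well-chosen learning rate? Where is the true boundary? And what does ML estimation do beyond it?

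Our first result (Theorem 1) answers the first question negatively. If one explicit step has infinite conditional expected loss, then no learning-rate rule based on past data beats a constant prediction in the long run. This covers every scaling of the score, and it survives choosing with hindsight among $e^{o(T)}$ rules. A second version, for the usual scaled filters, allows the damage to take several steps. Between them, the two versions cover all seven non-Lipschitz models in DLOD's main design, at every positive state volatility. For the Poisson and Gaussian-dependence models, they also apply with Gaussian state innovations.

Our second result (Theorem 2) locates the boundary for scalar log-concave location and exponential families. Explicit filters can beat the constant for every finite-variance autoregressive state if and only if the root mean squared score grows at most linearly in the true state. Implicit filters always can, with no moment condition on the score.

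Our third result (Theorem 3) determines the exact behavior of the ML estimator for the Poisson filter. The estimated learning rate is set by the single largest observation and tends to zero. The fitted path becomes flat at almost all dates, while its mean squared error (MSE) diverges almost linearly in the sample size. For this filter, more data eventually make the fit worse.

Section 2 gives the setting, Sections 3–5 present the three results, and Section 6 concludes. All proofs are in Appendix A.

### 1.1 Relation to existing work

First, we relate to performance guarantees for SD filters. Gorgi et al. (2024) and de Punder et al. (2026) show that sufficiently small SD updates improve an expected loss at a single date. The latter authors assume a bounded expected Hessian or a bounded update, and recommend clipping otherwise. Lange et al. (2026) introduce the implicit filter, and DLOD bound the error along the whole path. These are sufficient conditions. We prove converses that hold for an entire class of filters.

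Second, overshooting by explicit steps is well known. It makes Euler schemes with superlinear drift diverge (Roberts and Tweedie, 1996; Hutzenthaler et al., 2011) and motivates proximal methods (Asi and Duchi, 2019). Zhang et al. (2020) observe that a gradient step with infinite-variance noise has infinite MSE, and Zeger and Qaqish (1988) note the danger of feeding raw counts into a log intensity. Closest to us, Livieri and Palmari (2026) find exact stationary moment boundaries for explicit scale filters with a fixed gain. Qin and Wang (2026) exhibit exponential overshoot in explicit point-process filters after a long silence. The one-step mechanism is therefore not ours. What is new, to our knowledge, is that no predictable adaptation of the learning rate can extract any long-run benefit from the data.

Third, ML estimators of misspecified observation-driven models converge to a pseudo-true parameter under invertibility and integrability conditions (Douc et al., 2013; Blasques et al., 2018, 2022). We study a standard model, the Poisson recursion of Davis et al. (2003), in which integrability fails at every positive learning rate. We know of no earlier limit theory for the estimator in this situation.

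## 2 Explicit and implicit score-driven filters

### 2.1 Problem setting

Let $z_t=(y_t,\vartheta_t)$, $t\in\mathbb Z$, collect the observation and the true state, and let $\mathcal G_t=\sigma(z_j:j\le t)$. The researcher postulates a density $p(y\mid\theta)$ with $\theta\in\mathbb R^k$. Write $\ell=\log p$, and let the score $s(y,\theta)=\nabla\ell(y\mid\theta)$ be continuous in $\theta$.

A prediction $\theta$ incurs a loss $\rho(z,\theta)\ge0$ that is continuous in $\theta$. The leading cases are

$$
\text{squared error: }\ \|\theta-\vartheta\|^2,\qquad
\text{deviance: }\ \sup_{\theta'}\ell(y\mid\theta')-\ell(y\mid\theta).
$$

Minimizing average deviance is the same as maximizing the likelihood, or log score.

**Assumption 1 (Regularity).**

- (a) The process $\{z_t\}$ is strictly stationary, and $\bigcap_t\mathcal G_t$ is trivial.
- (b) $\mathbb E\rho(z_0,\theta)<\infty$ for every $\theta$.
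- (c) Almost surely, given $\mathcal G_{t-1}$, there is positive probability that $\rho(z_t,\theta)\to\infty$ as $\|\theta\|\to\infty$.

Part (a) implies ergodicity. By Kolmogorov's zero–one law, it holds for a *linear state-space process*. In such a process the observations are independent given the states, with $y_t\sim p(\cdot\mid\vartheta_t)$, and

$$
\vartheta_t=(I-\Phi_0)\omega_0+\Phi_0\vartheta_{t-1}+\xi_t. \tag{1}
$$

Here $\Phi_0$ has spectral radius below one, and the $\xi_t$ are i.i.d. with mean zero and finite variance. We use lower-case $\phi_0$ and $\phi$ when $k=1$.

Our benchmark is the loss of the best constant prediction, $R_0=\inf_\theta\mathbb E\rho(z_0,\theta)$.

**Definition 1 (Learning).** A filter with one-step-ahead predictions $\theta_t$ *learns* if, almost surely,
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\rho(z_t,\theta_t)<R_0 .$$

### 2.2 Filters and learning-rate rules

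The explicit (ESD) and implicit (ISD) filters alternate between an update and a prediction:

$$
\begin{aligned}
\text{ESD update:}\quad&\theta_{t|t}=\theta_t+H_t\,s(y_t,\theta_t),\\
\text{ISD update:}\quad&\theta_{t|t}=\theta_t+H_t\,s(y_t,\theta_{t|t}),\\
\text{prediction:}\quad&\theta_{t+1}=(I-\Phi)\omega+\Phi\,\theta_{t|t}.
\end{aligned}
$$

Fix a compact set $\mathcal C$ of pairs $(\omega,\Phi)$, a continuous positive-definite scaling function $S(\theta)$, and a bound $\eta_+\in(0,\infty)$.

**Definition 2 (Rules and menus).** A *rule* is an ESD filter in which $(\theta_1,\omega,\Phi)$ is $\mathcal G_0$-measurable, $(\omega,\Phi)\in\mathcal C$, and each $H_t\succeq0$ is $\mathcal G_{t-1}$-measurable. It is *scaled* if $H_t=\eta S(\theta_t)$ for a $\mathcal G_0$-measurable $\eta\in[0,\eta_+]$. A *menu* is a sequence of nonrandom finite sets $\mathcal E_T$ of rules with $\log|\mathcal E_T|=o(T)$.

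A rule may use parameters estimated from a training sample, re-estimate its learning rate every period, and even observe past true states. Menus allow selection with hindsight. For example, a grid that gives bounded static parameters to $o(T)$ decimal places is a menu.

## 3 Impossibility of explicit tracking

Conditional expectations below refer to a regular conditional law of the process given $\mathcal G_{t-1}$.

**Assumption 2 (Overshooting).** One of the following holds.

- (a) The loss is convex in $\theta$. Almost surely, for all $\theta$, all $(\omega,\Phi)\in\mathcal C$ and all nonzero $H\succeq0$,
$$\mathbb E\big[\rho\big(z_{t+1},(I-\Phi)\omega+\Phi\{\theta+Hs(y_t,\theta)\}\big)\mid\mathcal G_{t-1}\big]=\infty .$$
- (b) All rules are scaled. Almost surely, for all $\theta$, all $(\omega,\Phi)\in\mathcal C$ and all $\eta\in(0,\eta_+]$,
$$\sum_{m\ge1}2^{-m}\,\mathbb E\big[\rho(z_{t+m},\theta^{(m)})\mid\mathcal G_{t-1}\big]=\infty ,$$
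where $\theta^{(m)}$ is the prediction for time $t+m$ of the scaled filter started at $\theta_t=\theta$.

**Theorem 1 (No explicit rule learns).** *Let Assumptions 1 and 2 hold, and let $\mathcal E_T$ be a menu. Then, almost surely:*

*(a) No rule in the menu beats the best constant:*
$$\liminf_{T\to\infty}\ \min_{\mathcal E_T}\ \frac1T\sum_{t=1}^T\rho(z_t,\theta_t)\ \ge\ R_0 .$$

*(b) Take any sequence of horizons $T\to\infty$ and rules from $\mathcal E_T$ whose average losses stay bounded. For each $\delta>0$, the fraction of dates $t\le T$ with $\|H_t\|>\delta$ tends to zero. If the rules are scaled, then $\eta\to0$.*

The theorem concerns realized losses. An infinite expected loss alone would not imply it, because a rule could shrink its learning rate so that the costly events never occur within the sample. The proof shows that such a rule must stop responding to the data, and that a filter which stops responding cannot beat a constant.

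A filter with $\eta=0$ and $\theta_1=\omega$ is constant and has bounded average loss. Part (b) therefore gives the following.

**Corollary 1 (Collapse of ML).** *Let Assumptions 1 and 2 hold for the deviance. Estimate a scaled filter with $\theta_1=\omega$ by maximizing the likelihood over a nonrandom grid of $e^{o(T)}$ points in $\mathcal C\times[0,\eta_+]$. Suppose that all grids contain a common point with $\eta=0$. Then $\hat\eta_T\to0$ almost surely.*

The next result verifies the assumptions for the models used by Koopman et al. (2016) and DLOD. In each case the innovation variance may be arbitrarily small.

**Proposition 1 (Benchmark models).** *Let the data follow a linear state-space process, and let every $\Phi$ in $\mathcal C$ be diagonal with positive entries. Assumptions 1 and 2 hold in the following cases.*

*(i) Poisson counts with intensities $e^{\vartheta_{1t}},\dots,e^{\vartheta_{kt}}$, conditionally independent, with nonsingular Gaussian innovations. The loss is the deviance, and Assumption 2(a) holds.*

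*(ii) The scalar Poisson, negative binomial, exponential, gamma, Weibull and Gaussian-volatility models with exponential links and Student's $t$ innovations. The loss is squared error, and Assumption 2(a) holds.*

*(iii) The Gaussian-dependence model, in which $y_t$ is bivariate normal with mean zero, unit variances and correlation $\tanh(\vartheta_t/2)$, with any innovation law. Either loss may be used, and Assumption 2(b) holds whenever $\inf S>0$. This includes all the usual Fisher scalings.*

**Remark 1 (Scope).** In case (i), the Hessian does not depend on the observation. Theorem 1 therefore covers every Fisher scaling and the non-iterated extended Kalman filter (Fahrmeir, 1992). It also covers the single Newton step that DLOD discuss as a cheap substitute for the implicit update. It does not cover step sizes that depend on the current observation, such as clipping. A different link function changes the score and may also avoid Assumption 2.

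## 4 The boundary between learning and not learning

In this section $k=1$ and the loss is squared error, so $R_0=\operatorname{var}(\vartheta_t)$.

**Assumption 3 (Log-concave state-space model).** The data follow a linear state-space process with $0<\phi_0<1$ and innovation variance $\sigma_\xi^2>0$. The function $\ell(y\mid\theta)$ is finite, concave and differentiable in $\theta\in\mathbb R$. Distinct values of $\theta$ give distinct laws.

Write $\mathbb E_\vartheta$ for expectation under $p(\cdot\mid\vartheta)$. The relevant growth condition is that, for every $\theta$, there is a finite $C_\theta$ with

$$
\mathbb E_\vartheta\, s(y,\theta)^2\le C_\theta(1+\vartheta^2)\quad\text{for all }\vartheta. \tag{G}
$$

A *location family* has $p(y\mid\theta)=f(y-\theta)$. This includes log-scale models after taking logarithms. An *exponential family* has $\ell(y\mid\theta)=u(\theta)g(y)-A(\theta)+c(y)$ with $u'>0$.

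**Theorem 2 (Exact boundary).** *Let Assumption 3 hold.*

*(a) The ISD filter with $(\omega,\phi)=(\omega_0,\phi_0)$ and $H_t=\eta$ learns for all sufficiently small $\eta>0$. For every $\eta>0$, its long-run MSE is at most $R_0+3\eta\phi_0^2/(1-\phi_0^2)$.*

*(b) If (G) holds, then a scaled ESD filter learns, for a suitable $S$.*

*(c) Suppose that (G) fails for a location or exponential family. For any $\omega_0$, $\phi_0$ and $\sigma_\xi$, there are innovation laws with variance $\sigma_\xi^2$, arbitrarily close to Gaussian in total variation, under which Assumption 2(a) holds whenever $\phi\ne0$ on $\mathcal C$. Under these laws, no explicit rule learns.*

For these families, (G) is thus necessary and sufficient for explicit filters to be able to learn under every finite-variance innovation law.

**Remark 2 (How close to necessary is Lipschitz continuity?).** A score that is Lipschitz in $\theta$, uniformly in $y$, satisfies (G). For location families, and for exponential families with $u(\theta)=\theta$, condition (G) holds exactly when the score grows at most linearly in $\theta$. Both claims are proved in Appendix A.4. The necessary part of the Lipschitz condition is therefore linear growth. For example, the density proportional to $\exp(-|y-\theta|^{3/2})$ satisfies (G) without having a Lipschitz score.

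DLOD's bound for the implicit filter assumes that the score at the true state has finite variance. That assumption fails for Poisson counts with Student's $t$ innovations. Part (a) covers this case too.

## 5 Maximum-likelihood estimation of the Poisson filter

We now study the exact ML estimator, with no grid. Let $y_t$ be Poisson with intensity $e^{\vartheta_t}$, where $\vartheta_t$ follows (1) with Gaussian innovations, $0<\phi_0<1$, and stationary variance $\sigma^2>0$. Define

$$
\mu=\mathbb Ey_t,\qquad
\gamma_j=\operatorname{cov}(y_0,y_j)=\mu^2\big(e^{\sigma^2\phi_0^j}-1\big)\ \ (j\ge1),\qquad
\Gamma(\phi)=\sum_{j\ge1}\phi^{j-1}\gamma_j .
$$

The function $\Gamma$ is positive and strictly increasing on $(0,1)$. Let $M_T=\max_{t\le T}y_t$.

Both filters use $H_t=\eta$ and $\theta_1=\omega$. The estimator $(\hat\omega,\hat\phi,\hat\eta)$ maximizes

$$
L_T=\sum_{t=1}^T\big(y_t\theta_t-e^{\theta_t}\big)\quad\text{over}\quad
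\Upsilon=[\omega_-,\omega_+]\times[\phi_-,\phi_+]\times[0,\eta_+],
$$

where $\omega_-<\log\mu<\omega_+$ and $0<\phi_-\le\phi_+<1$. The fitted path $\hat\theta_t$ is then continued, with frozen parameters, over an out-of-sample period of length $\lfloor\kappa T\rfloor$, where $\kappa>0$.

**Theorem 3 (Limit behavior of ML).** *As $T\to\infty$, the fitted ESD filter has the following properties.*

*(a) In probability, $\hat\omega\to\log\mu$ and $\hat\phi\to\phi_+$. Moreover,*
$$
\hat\phi\,\hat\eta\,M_T=\log\frac{T\,\Gamma(\phi_+)}{\mu M_T}+o_p(1). \tag{2}
$$
*In particular, $\hat\eta=\exp\{-(\sigma+o_p(1))\sqrt{2\log T}\}$.*

*(b) The path is flat on average: $T^{-1}\sum_{t\le T}|\hat\theta_t-\log\mu|\to0$ in probability. Yet its average squared error is at least $T^{1-o_p(1)}$, both in sample and out of sample.*

*(c) The out-of-sample average deviance converges in distribution on $[0,\infty]$. The limit equals $\infty$ with probability $\kappa/(\kappa+e^2)$ and equals $R_0$ otherwise.*

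*The fitted ISD filter behaves differently.*

*(d) Almost surely, $\liminf\hat\eta>0$, and the average squared errors stay bounded. The in-sample and out-of-sample average deviances converge almost surely to the same constant, which is strictly below $R_0$.*

Equation (2) has a simple explanation. With $a=\phi\eta$ small, responding to the data raises the log likelihood by about $aT\Gamma(\phi)$. The largest count moves the next log intensity up by $aM_T$, which costs about $\mu e^{aM_T}$. The estimator equates the marginal gain and the marginal cost. Only the gain depends on $\phi$, which is why $\hat\phi$ moves to its upper limit whatever the true persistence.

The likelihood accepts this one overshoot. The following score, however, is about $-\mu e^{aM_T}$ and throws the path down by $T^{1-o_p(1)}$, which produces part (b). In part (c), the failure probability does not depend on the parameters of the data-generating process. For DLOD's ratio $\kappa=9$, it is about $0.55$.

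**Remark 3 (Speed of the collapse).** Volatility governs when the collapse becomes visible. In DLOD's high-volatility design, $\sigma\approx2.47$, and the scale $\log T\exp(-\sigma\sqrt{2\log T})$ is below $0.01$ at $T=10^3$. In their low-volatility design, $\sigma\approx0.62$, and the same scale still exceeds $0.1$ at $T=10^{20}$. These are only orders of magnitude, but they show that our limits are compatible with good finite-sample performance at low volatility.

## 6 Conclusion

In the benchmark designs above, the failure of explicit filters has no volatility threshold. For Poisson counts, no predictable learning rate removes it, and ML responds by switching the filter off. For scalar log-concave location and exponential families, the boundary under squared error is a linear-growth condition, and implicit filters learn on both sides of it.

Two limitations remain. Theorem 2 is scalar. The exact law in Theorem 3 is proved for the unscaled Poisson filter; for other scalings, for several series and for the dependence model, we prove collapse only for estimators computed to $o(T)$ digits.

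## Appendix A. Proofs of the results

### A.1 Preliminaries

Write $\operatorname{avg}$ for $T^{-1}\sum_{t=1}^T$ and $\wedge$ for the minimum. A sequence *vanishes in density* if, for each $\delta>0$, the fraction of dates $t\le T$ at which its norm exceeds $\delta$ tends to zero.

We use Dini's theorem in the following form. If continuous functions on a compact set increase pointwise, then their minima increase to the infimum of the limit, which may be $\infty$.

**Lemma 1.** *Let Assumption 1(a) hold and fix $n$ and $N$. For each rule in $\mathcal E_T$, let $f_t\in[0,N]$ be $\mathcal G_{t+n}$-measurable. Then, almost surely,*
$$\max_{\mathcal E_T}\big|\operatorname{avg}\big(f_t-\mathbb E[f_t\mid\mathcal G_{t-1}]\big)\big|\to0 .$$
*Suppose also that $\mathbb E[f_t\mid\mathcal G_{t-1}]\ge c_t1_{A_t}$, where the events $A_t$ may depend on the rule and $c_t\ge0$ is a fixed function of $(z_{t-1},z_{t-2},\dots)$. Then, almost surely, for every integer $\Lambda\ge1$ and uniformly over $\mathcal E_T$,*
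$$
\operatorname{avg}1_{A_t}\le\Lambda^{-1}\operatorname{avg}f_t+\mathbb P(c_0<\Lambda)+o(1). \tag{A.1}
$$

*Proof.* Split the dates into residue classes modulo $n+1$. Within each class, the summands are bounded martingale differences. By Azuma's inequality, a deviation of any fixed size has probability at most $2(n+1)e^{-cT}$ for large $T$, with $c>0$. Since $|\mathcal E_T|=e^{o(T)}$, a union bound and the Borel–Cantelli lemma give the first claim. For the second, use $1_{A_t}\le c_t1_{A_t}/\Lambda+1\{c_t<\Lambda\}$ and the ergodic theorem. ∎

### A.2 Proof of Theorem 1

We apply Lemma 1 and the ergodic theorem countably many times, and work on the event where all these applications hold. Take any sequence of horizons and rules with average loss at most $L<\infty$. It suffices to prove both conclusions along this sequence.

**Step 1: The predictions are tight.** For an integer $K$, apply (A.1) with

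$$
f_t=K\wedge\rho(z_t,\theta_t),\qquad A_t=\{\|\theta_t\|\ge K\},\qquad
c_t=\mathbb E\Big[K\wedge\inf_{\|\theta\|\ge K}\rho(z_t,\theta)\,\Big|\,\mathcal G_{t-1}\Big].
$$

By Assumption 1(c) and monotone convergence, $c_0\uparrow\infty$ almost surely as $K\to\infty$. Letting $K\to\infty$ and then $\Lambda\to\infty$ shows that

$$\varepsilon(K):=\limsup\operatorname{avg}1\{\|\theta_t\|\ge K\}\to0 .$$

**Step 2: The learning rates vanish in density.** Fix an integer $K$ and a rational $\delta>0$.

Under Assumption 2(a), let $A_t=\{\|\theta_t\|\le K,\ \|H_t\|\ge\delta\}$. On $A_t$, let $\theta'_{t+1}$ be the prediction obtained when $H_t$ is replaced by $\delta H_t/\|H_t\|$. It lies on the segment between $\theta_{t+1}$ and $(I-\Phi)\omega+\Phi\theta_t$. The latter point belongs to a fixed cube $Q$, so convexity gives

$$\rho(z_{t+1},\theta'_{t+1})\le\rho(z_{t+1},\theta_{t+1})+\max_{\theta\in Q}\rho(z_{t+1},\theta).$$

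The maximum is attained at a vertex of $Q$ and is therefore integrable. Hence $f_t=1_{A_t}\{N\wedge\rho(z_{t+1},\theta'_{t+1})\}$ satisfies $\limsup\operatorname{avg}f_t\le L'$, where $L'$ does not depend on $N$.

Truncate the loss at $N$ in the conditional expectation of Assumption 2(a). Let $c_t$ be the minimum of the result over $\|\theta\|\le K$, $(\omega,\Phi)\in\mathcal C$ and $H\succeq0$ with $\|H\|=\delta$. The truncated expectation is continuous in these arguments, by dominated convergence. By Dini's theorem, $c_0\uparrow\infty$ almost surely as $N\to\infty$. Now (A.1) gives $\operatorname{avg}1_{A_t}\to0$.

Under Assumption 2(b), use instead

$$A_t=\{\|\theta_t\|\le K,\ \eta\ge\delta\},\qquad f_t=\sum_{m=1}^N2^{-m}\{N\wedge\rho(z_{t+m},\theta_{t+m})\}.$$

Then $\limsup\operatorname{avg}f_t\le L$. Define $c_t$ by minimizing the corresponding conditional expectation over $\|\theta\|\le K$, $\mathcal C$ and $\eta\in[\delta,\eta_+]$. The same argument gives $\operatorname{avg}1_{A_t}\to0$.

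Combining these limits with Step 1 proves part (b). For scaled rules we use here that $\|S\|$ is bounded, and bounded away from zero, on compact sets.

**Step 3: The loss is at least $R_0$.** Fix $n$. Let $\tilde\theta_t=\omega+\Phi^n(\theta_t-\omega)$, which is $\mathcal G_{t-1}$-measurable. Then

$$\theta_{t+n}-\tilde\theta_t=\sum_{j=0}^{n-1}\Phi^{n-j}H_{t+j}\,s(y_{t+j},\theta_{t+j}).$$

This difference vanishes in density. To see this, combine Steps 1 and 2 with the ergodic theorem for the finite variables $\sup_{\|\theta\|\le K}\|s(y_t,\theta)\|$.

Define
$$\rho_N(z,\theta)=N\wedge\inf_{\theta'}\{\rho(z,\theta')+N\|\theta-\theta'\|\}.$$
This function is bounded and $N$-Lipschitz in $\theta$, and it increases to $\rho$. Put $R_N(\theta)=\mathbb E\rho_N(z_0,\theta)$ for $N\ge1$, and

$$d_{t,n}=\sup_{\|\theta\|\le K+1}\big|\mathbb E[\rho_N(z_{t+n},\theta)\mid\mathcal G_{t-1}]-R_N(\theta)\big| .$$

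By Assumption 1(a) and reverse martingale convergence, the expression inside the supremum tends to zero in $L^1$ for each $\theta$ as $n\to\infty$. The Lipschitz property and a finite net then give $\mathbb Ed_{0,n}\to0$. Using Lemma 1 and the ergodic theorem,

$$
\begin{aligned}
\liminf\operatorname{avg}\rho(z_t,\theta_t)
&\ge\liminf\operatorname{avg}\rho_N(z_{t+n},\tilde\theta_t)\\
&=\liminf\operatorname{avg}\mathbb E[\rho_N(z_{t+n},\tilde\theta_t)\mid\mathcal G_{t-1}]\\
&\ge\{1-\varepsilon(K)\}\min_{\|\theta\|\le K+1}R_N(\theta)-\mathbb Ed_{0,n}.
\end{aligned}
$$

Let $n\to\infty$, then $N\to\infty$ using Dini's theorem, and finally $K\to\infty$. This proves part (a). ∎

### A.3 Proof of Proposition 1

**Case (i).** The deviance is a sum over components of $d(y,\theta)=e^\theta-y\theta+y\log y-y$. It is convex and integrable, and it tends to infinity with $\|\theta\|$ when all counts are positive. Since $d(y,\theta-\log2)\ge0$,

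$$d(y,\theta)\ge\tfrac12e^\theta-y\log2. \tag{A.2}$$

A nonzero $H\succeq0$ has some $H_{ii}>0$. Coordinate $i$ of the next prediction is then a constant plus $c^\top y_t$, with $c_i=\Phi_{ii}H_{ii}>0$. We have

$$\mathbb E[e^{c^\top y_t}\mid\vartheta_t]=\exp\Big\{\sum_je^{\vartheta_{jt}}(e^{c_j}-1)\Big\}.$$

Its integral against any nonsingular Gaussian law is infinite, already over the set where $\vartheta_{jt}\in[0,1]$ for $j\ne i$. Since $y_{t+1}$ has a finite conditional mean, (A.2) gives Assumption 2(a).

**Case (ii).** Assumption 1 is immediate for squared error. The state $\vartheta_{t+1}$ has a finite conditional second moment. Hence, for $\phi\ne0$, Assumption 2(a) follows from

$$\mathbb E[s(y_t,\theta)^2\mid\mathcal G_{t-1}]=\infty\quad\text{for all }\theta. \tag{A.3}$$

In each of the six models, the score is a nonconstant affine function of a nonnegative statistic, namely $y$ or a power of $|y|$. Given $\vartheta$, this statistic has mean $c\,e^{c'\vartheta}$ with $c>0$ and $c'\ne0$. Student's $t$ law has no exponential moments, so (A.3) holds.

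**Case (iii).** Put $U=(y_1+y_2)^2/8$ and $V=(y_1-y_2)^2/8$. Given the state, these are independent $\chi_1^2$ variables multiplied by $\{1\pm\tanh(\vartheta/2)\}/4$. Up to terms free of $\theta$,

$$\ell=\log\cosh(\theta/2)-Ue^{-\theta}-Ve^{\theta},\qquad s=\tfrac12\tanh(\theta/2)+Ue^{-\theta}-Ve^\theta .$$

The supremum of this $\ell$ is at most $|\log U|+|\log V|$, which is integrable. Comparison with $\theta=0$ shows that the deviance is at least $Ue^{-\theta}+Ve^\theta-U-V-|\theta|/2$. Assumption 1 follows.

Condition on the state path. Since $V_t$ is unbounded and independent of $U_t$, the prediction $\theta^{(1)}$ lies below any given level with positive probability. Given also $y_t$, the prediction $\theta^{(2)}$ is affine in $(U_{t+1},V_{t+1})$. The coefficient of $U_{t+1}$ is $\phi\eta S(\theta^{(1)})e^{-\theta^{(1)}}$.

When $\theta^{(1)}$ is low enough, $e^{\theta^{(2)}}$ therefore has infinite conditional mean, while $|\theta^{(2)}|$ has a finite one. The expected deviance at $m=2$ is then infinite. Given also $y_{t+1}$, the variance of $\theta^{(3)}$ is at least $(\phi\eta\inf S)^2\operatorname{var}(V_{t+2})\,e^{2\theta^{(2)}}$. The expected squared error at $m=3$ is therefore infinite as well. ∎

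### A.4 Proof of Theorem 2

Let $F_y(\theta)$ be the implicit update, that is, the unique solution of $F=\theta+\eta s(y,F)$. Because $s$ is continuous and nonincreasing in $\theta$, the map $F_y$ is well defined and 1-Lipschitz. Moreover, $|F_y(\theta)-\theta|$ is nondecreasing in $\eta$ and at most $\eta|s(y,\theta)|$.

**Lemma 2.** *Fix $\theta$ and $\vartheta$, and let $y\sim p(\cdot\mid\vartheta)$. Put $\epsilon=\theta-\vartheta$ and $\epsilon_+=F_y(\theta)-\vartheta$. For every $x>0$,*
$$\mathbb P(\epsilon_+^2-\epsilon^2\ge x)\le e^{-x/(2\eta)}+e^{-x/\eta}.$$

*Proof.* By symmetry, take $\epsilon\ge0$. Let $q=\sqrt{\epsilon^2+x}$. If $\epsilon_+\ge q$, then $s(y,\vartheta+q)\ge s(y,F_y(\theta))\ge(q-\epsilon)/\eta$. Concavity gives

$$\ell(y\mid\vartheta+q)-\ell(y\mid\vartheta)\ge q(q-\epsilon)/\eta\ge x/(2\eta).$$

If $\epsilon_+\le-q$, the same reasoning gives
$$\ell(y\mid\vartheta-q)-\ell(y\mid\vartheta)\ge q(q+\epsilon)/\eta\ge x/\eta.$$
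Each likelihood ratio has mean one, so Markov's inequality completes the proof. ∎

We also use that, by concavity and identifiability,

$$\mathbb E[s(y_t,\omega_0)(\vartheta_t-\omega_0)]\ge\mathbb E[\ell(y_t\mid\vartheta_t)-\ell(y_t\mid\omega_0)]>0, \tag{A.4}$$

where the value $+\infty$ is allowed.

**Part (a).** Let $D_t=|F_{y_t}(\omega_0)-\omega_0|$. Lemma 2 shows that $D_t\in L^2$, and dominated convergence gives $D_t\to0$ in $L^2$ as $\eta\downarrow0$.

The map from $\theta_t$ to $\theta_{t+1}$ is a $\phi_0$-contraction. Its backward iterates converge to a stationary ergodic solution with

$$|\theta_t-\omega_0|\le\sum_{j\ge1}\phi_0^jD_{t-j}.$$

Every other path approaches this solution geometrically. The long-run MSE is thus the stationary MSE.

Let $\Delta_\eta=\{(\theta_{t|t}-\vartheta_t)^2-(\theta_t-\vartheta_t)^2\}/\eta$. Since $\theta_{t+1}-\vartheta_{t+1}=\phi_0(\theta_{t|t}-\vartheta_t)-\xi_{t+1}$, stationarity gives

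$$(1-\phi_0^2)(\mathrm{MSE}-R_0)=\eta\,\phi_0^2\,\mathbb E\Delta_\eta .$$

Apply Lemma 2 conditionally on $(\theta_t,\vartheta_t)$. It gives $\mathbb E\Delta_\eta\le3$, which is the stated bound. It also shows that the positive parts of $\Delta_\eta$ are uniformly integrable.

As $\eta\downarrow0$,
$$\Delta_\eta=s(y_t,\theta_{t|t})(\theta_{t|t}+\theta_t-2\vartheta_t)\to-2s(y_t,\omega_0)(\vartheta_t-\omega_0)$$
in probability. Fatou's lemma and (A.4) give $\limsup_{\eta\downarrow0}\mathbb E\Delta_\eta<0$, so the filter learns for small $\eta$.

**Part (b).** By monotonicity of the score and (G), the variable $B_{t,n}=\sup_{|\theta|\le n}|s(y_t,\theta)|$ is in $L^2$. Put $w_n=2^{-n}/(1+\|B_{0,n}\|_2)$ and $B_t=\sum_nw_nB_{t,n}\in L^2$. Choose a continuous $S>0$ with $S(\theta)\le w_n$ for $n-1\le|\theta|\le n$. The scaled score $g_t(\theta)=S(\theta)s(y_t,\theta)$ then satisfies $|g_t|\le B_t$.

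Take $(\omega,\phi)=(\omega_0,\phi_0)$ and $\theta_1=\omega_0$. Then

$$\theta_t-\omega_0=\eta\sum_{j=1}^{t-1}\phi_0^jg_{t-j}(\theta_{t-j}),\qquad|\theta_t-\omega_0|\le\eta\bar B_t,\qquad\bar B_t=\sum_{j\ge1}\phi_0^jB_{t-j}.$$

The stationary variables $\sup_{|x|\le\eta\bar B_t}|g_t(\omega_0+x)-g_t(\omega_0)|$ are bounded by $2B_t$, so they tend to zero in $L^2$ as $\eta\downarrow0$. Expanding the square and applying the ergodic theorem gives

$$\limsup\operatorname{avg}(\theta_t-\vartheta_t)^2\le R_0-\frac{2\eta\phi_0^2}{1-\phi_0^2}\,S(\omega_0)\,\mathbb E[s(y_t,\omega_0)(\vartheta_t-\omega_0)]+o(\eta).$$

By (A.4), this is below $R_0$ for small $\eta$.

**Part (c).** For a location family, put $g=-f'/f$. In both cases, let $J(x)=\mathbb E_xg(y)^2$. Split it as $J_++J_-$, using the positive and negative parts of $g$. The law of $g(y)$ is stochastically increasing in the state, so $J_+$ is nondecreasing and $J_-$ is nonincreasing.

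A bound $J(x)\le C(1+x^2)$ would imply (G). Hence, after a reflection if necessary, there are points $x_n\ge n$ with $J_+(x_n)\ge2^nx_n^2$.

Give $\xi_t$ atoms of mass $\pi2^{-n}x_n^{-2}$ at $\pm2x_n$, for a small constant $\pi>0$. Their total mass is at most $2\pi$, and they contribute $8\pi$ to the variance. Let the remaining mass be centered Gaussian, with its variance chosen to make the total $\sigma_\xi^2$. As $\pi\downarrow0$, this law tends to $N(0,\sigma_\xi^2)$ in total variation. For every real $c$,

$$\mathbb EJ(c+\xi_t)\ge\sum_{n:\,x_n\ge-c}\pi2^{-n}x_n^{-2}J_+(x_n)=\infty .$$

This gives (A.3) for both types of family, and Theorem 1 applies. ∎

**Proof of Remark 2.** Suppose that the score is $\beta$-Lipschitz. Then $\ell(y\mid\vartheta\pm1)-\ell(y\mid\vartheta)\ge\pm s(y,\vartheta)-\beta/2$, so $\mathbb E_\vartheta e^{\pm s(y,\vartheta)}\le e^{\beta/2}$. Together with $|s(y,\theta)|\le|s(y,\vartheta)|+\beta|\theta-\vartheta|$, this gives (G).

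For a location family with noise $\zeta$, we have $J(x)=\mathbb Eg(x+\zeta)^2$. Linear growth of $g$ implies (G), because a log-concave law has finite variance. Conversely, $J(x)\ge g(x)^2\min\{\mathbb P(\zeta\ge0),\mathbb P(\zeta\le0)\}$ by monotonicity of $g$.

For an exponential family with $u(\theta)=\theta$, we have $A'(x)^2\le J(x)$. Conversely, let $|A'(x)|\le C(1+|x|)$ and put $\delta=1/(1+|x|)$. Then $\mathbb E_xe^{\pm\delta g(y)}=e^{A(x\pm\delta)-A(x)}\le e^{2C}$, so $J(x)\le2e^{2C}(1+|x|)^2$. ∎

### A.5 Extremes of the counts

In the rest of the appendix, "w.h.p." means with probability tending to one. Constants $C$ do not depend on $T$ or on the point of $\Upsilon$. Fix $r\in(0,1)$ with $r^2>(1+\phi_0)/2$, and put

$$M=M_T,\qquad b=\sqrt{2\log T},\qquad n=\lceil(\log T)^2\rceil,\qquad v=e^{r\sigma b}.$$

Let $M'$ be the largest out-of-sample count.

**Lemma 3.** *In the setting of Section 5, the following hold.*

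*(i) $\log M=\sigma b+O_p(1)$. W.h.p., $M$ is attained at a date $\tau^*\le T-2$, and all other in-sample counts are at most $M(1-b^{-5/4})$.*

*(ii) For any fixed $C$, w.h.p. no two in-sample counts within distance $Cn$ both exceed $v$.*

*(iii) The numbers of in-sample counts above $v$, above $M/8$ and above $M(1-b^{-1/2})$ are $O_p(T^{1/2})$, $e^{O_p(b)}$ and $e^{O_p(\sqrt b)}$, respectively.*

*(iv) There is a $c_0>0$ such that, w.h.p., some $t<T$ has $y_t\ge e^{c_0b}$ while the preceding $2n$ counts are at most $\sqrt b$.*

*(v) $D_T=(b/\sigma)\log(M'/M)$ converges in distribution to $\log\kappa$ plus a standard logistic variable. W.h.p., $M'$ is attained before the last two out-of-sample dates.*

*Proof.* Let $Z_t=(\vartheta_t-\omega_0)/\sigma$ and $b_T=b-(\log\log T+\log4\pi)/(2b)$. We use the following classical result (Leadbetter et al., 1983, Chs. 4–5). For a stationary standard Gaussian sequence with correlations $o(1/\log j)$, the points $(t/T,\,b(Z_t-b_T))$ converge in distribution to a Poisson process on $[0,\infty)\times(-\infty,\infty]$ with intensity $e^{-x}\,dt\,dx$.

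By Bernstein's inequality, w.h.p. $|y_t-e^{\vartheta_t}|\le C(1+e^{\vartheta_t/2})\log T$ for all $t\le(1+\kappa)T$. For any fixed $c>0$, we therefore have $\log y_t=\vartheta_t+o(b^{-2})$, uniformly over dates where $\max(y_t,e^{\vartheta_t})\ge e^{cb}$. Large counts may thus be read off from $Z_t$.

Parts (i) and (v) follow from the Poisson limit. Its two highest points on $[0,1]$ are distinct, and the maximum on an interval has a uniform location. Its maxima on $[0,1]$ and $(1,1+\kappa]$ are independent Gumbel variables with locations $0$ and $\log\kappa$.

For (ii), note that $\operatorname{var}(Z_i+Z_j)\le2(1+\phi_0)$ for $i\ne j$. Hence
$$\mathbb P(Z_i\wedge Z_j>rb-C)\le T^{-2r^2/(1+\phi_0)+o(1)}.$$
A union bound over $O(nT)$ pairs proves the claim.

For (iii), the expected number of dates with $Z_t>rb-C$ is $T^{1-r^2+o(1)}$, and $r^2>1/2$. The Gaussian tail bound also gives $T\,\mathbb P(Z_t>b_T-w)\le Ce^{bw}$ for $0\le w\le b/2$. Apply Markov's inequality with $w=C$ and with $w=Cb^{-1/2}$, using $\max_{t\le T}Z_t=b_T+O_p(1/b)$.

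For (iv), call $t$ *calm* if the preceding $2n$ counts are at most $\sqrt b$ and $\vartheta_{t-1}\ge\omega_0$. The first requirement fails with probability at most $2n\,\mathbb Ey_0^{10}/b^5\to0$. So, w.h.p., at least $T/4$ dates in $(2n,T)$ are calm.

Whether $t$ is calm is determined by $\mathcal G_{t-1}$. At a calm date, the event $\vartheta_t\ge\omega_0+\sigma_\xi b/2$ has conditional probability at least $T^{-1/4+o(1)}$. The probability that it fails at each of the first $T/4$ calm dates therefore tends to zero. Take $c_0=\sigma_\xi/3$. ∎

### A.6 Proof of Theorem 3

For the explicit filter, put $a=\phi\eta$, $\lambda=e^\omega$ and $x_t=\theta_t-\omega$. Unless stated otherwise, sums over $j$ run from $1$ to $t-1$. The recursion gives

$$x_t=a\sum_j\phi^{j-1}\big(y_{t-j}-\lambda e^{x_{t-j}}\big). \tag{A.5}$$

With $Y_t=\sum_j\phi_+^{j-1}y_{t-j}$, it follows that

$$-a\lambda\sum_j\phi_+^{j-1}e^{x_{t-j}}\le x_t\le aY_t. \tag{A.6}$$

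We repeatedly use that $M\le T$ w.h.p., and that $\phi_+^n$ is eventually smaller than any power of $1/T$.

**Step 1: W.h.p., $\hat aM\le2\log T$, where $\hat a=\hat\phi\hat\eta$.** The fitted path has no more deviance than a constant path. By (A.2), it satisfies w.h.p.

$$\sum_{t\le T}e^{x_t}\le CT. \tag{A.7}$$

Suppose that (A.7) holds, that $t<T$, and that the in-sample counts among the $2n$ preceding $t$ are at most $w$. By (A.6), $x_{t-j}\le Caw+1$ for $0\le j\le n$. Insert this in (A.5), and bound the older terms by (A.7). This gives

$$x_{t+1}\ge a\big(y_t-Ce^{Caw}\big). \tag{A.8}$$

But (A.7) requires $x_{t+1}\le\log T+C$. We obtain a contradiction in each of three ranges of $a$.

- If $2\log T/M<a\le1/v$, take $t=\tau^*$ and $w=v$, using Lemma 3(i)–(ii). Then $x_{t+1}\ge(2-o(1))\log T$.
- If $a\ge e^{-c_0b/2}$, take the date from Lemma 3(iv) and $w=\sqrt b$. Since $a\le\eta_+$, we get $x_{t+1}\ge e^{c_0b/2}/2$.
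- Otherwise, $a=e^{-q\sigma b}$ with $q\in[c_0/(2\sigma),r]$. Fix $r'\in(r,1)$ and $p\in(0,1]$. Apply Lemma 3(i)–(ii) to the first $\lfloor T^{p^2}\rfloor$ observations. This gives a date with $y_t=e^{(p+o_p(1))\sigma b}$ and $w=e^{rp\sigma b}$. For all $q\in[rp,r'p]$, we have $aw\le1$ and $ay_t\ge e^{((1-r')p+o_p(1))\sigma b}$, which is of larger order than $\log T$. Finitely many such intervals cover the range of $q$.

**Step 2: The path when $u:=aM\le2\log T$.** All estimates in Steps 2 and 3 are uniform over this part of $\Upsilon$. Note that $av=o_p(1)$ and $a^2M=o_p(1)$. Call a term *negligible* if it is $o_p(e^u)+o_p(T/M)$. Both $a^2T$ and $T^{4/5}$ are negligible.

Call $\tau$ a *spike* if $y_\tau>v$, and call $\{\tau+1,\dots,\tau+n\}\cap[1,T]$ its *window*. By Lemma 3(ii), w.h.p. spikes are more than $2n$ apart. Let $W_t=e^{x_t}$ inside windows and $W_t=0$ outside them, and put $\bar W_t=\sum_j\phi_+^{j-1}W_{t-j}$.

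The upper bound in (A.6) gives $x_t\le o_p(1)$ outside windows. Inside them it gives $x_{\tau+j}\le a\phi_+^{j-1}y_\tau+o_p(1)$. Thus, w.h.p., $W_t\le2T^2$ and $e^{x_t}\le2+W_t$. The lower bound in (A.6) becomes

$$x_t\ge-Ca(1+\bar W_t). \tag{A.9}$$

At a spike $\tau$, the previous window ended more than $n$ dates earlier. Hence $\bar W_\tau=o_p(1)$ and $x_\tau=o_p(1)$. It follows that

$$x_{\tau+1}=ay_\tau+o_p(1)\quad\text{uniformly over spikes}. \tag{A.10}$$

We claim that

$$\sum_{t\ne\tau^*+1}W_t\ \text{ is negligible}. \tag{A.11}$$

By Lemma 3(iii), the windows of spikes with $y_\tau\le M/8$ contribute $O_p(nT^{1/2}T^{1/4})$. If $u\le\frac12\log T$, the remaining windows contribute $T^{1/2+o_p(1)}$.

If instead $u>\frac12\log T=b^2/4$, divide the remaining contributions by $e^u$. By Lemma 3(i) and (iii), they are bounded as follows.

- Spikes with $M/8<y_\tau\le M(1-b^{-1/2})$ give at most $2n\exp\{O_p(b)-b^{3/2}/4\}$.
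- Higher spikes other than $\tau^*$ give at most $2n\exp\{O_p(\sqrt b)-b^{3/4}/4\}$.
- The rest of the window of $\tau^*$ gives at most $2n\exp\{-(1-\phi_+)b^2/4\}$.

All three bounds tend to zero in probability, which proves (A.11). In particular, $o_p(1)\sum_tW_t$ is negligible. We also have $\sum_t\bar W_t\le C\sum_tW_t$.

**Step 3: Expansion of the likelihood.** Let $h(x)=e^x-1-x\ge0$, and let $\bar y$ be the sample mean. Then

$$L_T=T(\bar y\omega-\lambda)+\sum_t(y_t-\lambda)x_t-\lambda\sum_th(x_t).$$

Consider first the last sum. If $x_t<0$, then (A.9) gives $h(x_t)\le Ca^2+Ca\bar W_t$, because $h(-p-q)\le p^2+q$ for $p,q\ge0$. If $x_t\ge0$, then $h(x_t)\le a^2Y_t^2$ outside windows and $h(x_t)\le W_t$ inside them. Since $\sum_tY_t^2=O_p(T)$, (A.10) and (A.11) show that $\sum_th(x_t)$ equals $e^u$ plus a negligible term.

For the middle sum, put

$$X_t=\sum_j\phi^{j-1}(y_{t-j}-\lambda),\qquad Y_t^+=\sum_{j=1}^{T-t}\phi_+^{j-1}(1+y_{t+j}).$$

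By (A.5) and a change in the order of summation,

$$\Big|\sum_t(y_t-\lambda)(x_t-aX_t)\Big|\le Ca\sum_t|e^{x_t}-1|\,Y_t^+ .$$

Step 2 gives $|e^{x_t}-1|\le Ca(1+Y_t)+W_t+Ca\bar W_t$. Also, $Y_t^+\le CM$ at all dates, and $Y_t^+\le Cv$ inside windows, where the next spike is more than $n$ dates away. The right-hand side is therefore at most

$$O_p(a^2T)+C(av+a^2M)\sum_tW_t,$$

which is negligible.

It remains to evaluate $\sum_t(y_t-\lambda)X_t$. The products $y_ty_{t-j}$ have uniformly bounded variances. By the formula for lognormal moments, their autocovariance at distance $m>j$ is at most $C\phi_0^{m-j}$. Their sample mean thus has $L^1$ error at most $CjT^{-1/2}$, and the same holds for the corresponding sample means of $y_t$ and $y_{t-j}$. Summing against $\phi_+^{j-1}$ gives, uniformly,

$$\frac1T\sum_t(y_t-\lambda)X_t=\Gamma(\phi)+\frac{(\mu-\lambda)^2}{1-\phi}+O_p(T^{-1/2}).$$

Collecting terms, we have, uniformly over $u\le2\log T$,

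$$
L_T=T(\bar y\omega-e^\omega)+\frac{Tu}{M}\Big\{\Gamma(\phi)+\frac{(\mu-e^\omega)^2}{1-\phi}\Big\}-(1+o_p(1))\,e^{\omega+u}+o_p(T/M). \tag{A.12}
$$

**Step 4: Proof of (a).** Put

$$\bar\omega=\log\bar y,\qquad\Gamma_+=\Gamma(\phi_+),\qquad u_T=\log\frac{T\Gamma_+}{\mu M},\qquad z=u-u_T.$$

We have $\bar y\omega-e^\omega=\bar y\bar\omega-\bar y-\bar yh(\omega-\bar\omega)$ and $(\mu-e^\omega)^2\le Ch(\omega-\bar\omega)+O_p(1/T)$. Since $u/M=o_p(1)$, (A.12) shows that $(M/T)L_T$ equals a parameter-free term minus

$$
(1+o_p(1))M\bar y\,h(\omega-\bar\omega)+u\{\Gamma_+-\Gamma(\phi)\}+\Gamma_+\{c\,e^z-1-z\}+o_p(1), \tag{A.13}
$$

where $c=(1+o_p(1))e^\omega/\mu$.

The point with $\omega=\bar\omega$, $\phi=\phi_+$ and $z=0$ is feasible w.h.p., and (A.13) is $o_p(1)$ there. By Step 1, (A.13) also applies at the maximizer, where it must be at most $o_p(1)$.

The first two terms of (A.13) are nonnegative w.h.p. The third is at least $\Gamma_+\log c$, which is bounded below. Hence $Mh(\hat\omega-\bar\omega)=O_p(1)$, so $\hat\omega\to\log\mu$ and $c\to1$. Each of the three terms is then $o_p(1)$.

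The third term gives $z\to0$, which is (2). In particular $u\to\infty$, so the second term gives $\hat\phi\to\phi_+$. The rate for $\hat\eta$ follows from Lemma 3(i).

**Step 5: Proof of (b) and (c).** At the estimate, $e^u=O_p(T/M)$. By (A.6) and (A.9)–(A.11), $\sum_{t\le T}|x_t|=O_p(\hat aT)$. This proves flatness.

By (2) and Lemma 3(i), $\hat aM=b^2/2-\sigma b+O_p(1)$. Since $M'/M=e^{\sigma D_T/b}$,

$$\hat aM'=\log T+\sigma b\,(D_T/2-1)+O_p(1). \tag{A.14}$$

Let $T'=T+\lfloor\kappa T\rfloor$. W.h.p. $\hat a\max(M,M')\le2\log T'$, so Steps 2 and 3 also apply to the sample of size $T'$.

Let $\tau$ be the date of $M$ or of $M'$. It is a spike w.h.p., and $\hat ay_\tau=(1+o_p(1))\log T$. By (A.10),

$$x_{\tau+2}=\hat\phi x_{\tau+1}+\hat ay_{\tau+1}-\hat a\,e^{\hat\omega+x_{\tau+1}}=-T^{1+o_p(1)}.$$

Since $\max_{t\le T'}|\vartheta_t|=O_p(b)$, this one date contributes $T^{1+o_p(1)}$ to the average squared error. This proves (b).

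Subtracting (A.12) at $T$ from (A.12) at $T'$ gives

$$L_{T'}-L_T=\kappa T(\mu\log\mu-\mu)-(\mu+o_p(1))\,e^{\hat a\max(M,M')}+o_p(T).$$

The first term corresponds to average deviance $R_0$, and $e^{\hat aM}=o_p(T)$. Fix $\delta>0$. By (A.14), $e^{\hat aM'}/T$ tends in probability to zero on $\{D_T<2-\delta\}$ and to infinity on $\{D_T>2+\delta\}$. By Lemma 3(v), the limit law of $D_T$ is continuous and assigns mass $1/(1+e^{2-\log\kappa})=\kappa/(\kappa+e^2)$ to $(2,\infty)$. This proves (c).

**Step 6: Proof of (d).** The implicit update solves $\theta_{t|t}+\eta e^{\theta_{t|t}}=\theta_t+\eta y_t$. It is 1-Lipschitz in $\theta_t$ and continuous in $\eta\ge0$. It satisfies

$$|\theta_{t|t}-\omega|\le|\theta_t-\omega|+\eta|y_t-e^\omega|,\qquad e^{\theta_{t|t}}\le e^{\theta_t}+y_t .$$

The second inequality holds because $\theta_{t|t}>\theta_t$ forces $e^{\theta_{t|t}}<y_t$. By convexity, $e^{\theta_{t+1}}\le(1-\phi)e^\omega+\phi(e^{\theta_t}+y_t)$. With $\bar Y_t=\sum_{j=1}^\infty\phi_+^{j-1}(1+y_{t-j})$, which has all moments, we obtain uniformly on $\Upsilon$

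$$|\theta_t-\omega|\le C\eta\bar Y_t,\qquad e^{\theta_t}\le C\bar Y_t. \tag{A.15}$$

The first bound shows that the average squared errors stay bounded.

The recursion is a $\phi_+$-contraction. Its backward iterates converge uniformly on $\Upsilon$ to a stationary solution, which is continuous in the parameters and satisfies (A.15). The initialized path differs from it by at most $C\phi_+^t\bar Y_1$.

Averages of stationary ergodic continuous functions on a compact set, with an integrable envelope, converge uniformly almost surely (Ranga Rao, 1962). By (A.15), the average deviance therefore converges uniformly to a continuous function $R(\omega,\phi,\eta)$. The out-of-sample average has the same uniform limit, because it is a linear combination of the averages at $T$ and $T'$.

At $\omega=\log\mu$, the stationary solution satisfies

$$R-R_0=-\mathbb E[(y_t-\mu)x_t]+\mu\,\mathbb Eh(x_t),\qquad x_t=\eta\sum_{j=1}^\infty\phi^j\big(y_{t-j}-e^{\theta_{t-j|t-j}}\big).$$

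By (A.15), $h(x_t)\le x_t^2\max(1,e^{x_t})\le C\eta^2\bar Y_t^3$. Dominated convergence now gives $R=R_0-\eta\phi\Gamma(\phi)+o(\eta)$.

Thus $\min_\Upsilon R<R_0$, whereas $R\ge R_0$ whenever $\eta=0$. Uniform convergence implies that $\hat\eta$ stays away from zero and that both average deviances converge to $\min_\Upsilon R$. ∎
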